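# A counting proof of asymptotic normality for smooth monotone frontier estimators of intermediate order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The boundary of a monotone production set can be estimated by a high quantile of a kernel-smoothed conditional distribution function. Daouia, Gardes and Girard proved that this estimator, centered at the true quantile, is asymptotically normal when its order satisfies $\alpha_n\to1$ and $n(1-\alpha_n)\to\infty$. They assume a von Mises condition at the frontier, a compactly supported density kernel, and a bandwidth negligible against the asymptotic standard deviation. We give a short proof of their theorem with no added hypothesis. It uses a pointwise bound by two indicators, one application of the mean value theorem, and the normal approximation to the binomial law. No kernel moments, order statistics or properties of regularly varying functions are needed.

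**Key words:** Binomial law; Exceedance count; Intermediate quantile; Monotone frontier; von Mises condition.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R_+^p\times\mathbb R_+$, where $X$ lists the inputs of a firm and $Y$ is its output. Fix an input level $x$ with $F_X(x)=\mathbb P(X\le x)>0$, and put $F(y|x)=\mathbb P(Y\le y\mid X\le x)$. The full frontier of Cazals, Florens and Simar (2002) and the partial frontiers of Aragon, Daouia and Thomas-Agnan (2005) are the right endpoint and the quantiles of this distribution:

$$\varphi(x)=\sup\{y: F(y|x)<1\},\qquad q_\alpha(x)=\inf\{y\ge0: F(y|x)\ge\alpha\}.$$

Given a probability density $K$, its distribution function $H$ and a bandwidth $h=h_n>0$, Martins-Filho and Yao (2008) estimate $q_\alpha(x)$ by

$$\hat q_\alpha(x)=\inf\{y\ge0:\hat F(y|x)\ge\alpha\},\qquad \hat F(y|x)=\frac1N\sum_{i:\,X_i\le x}H\Big(\frac{y-Y_i}{h}\Big),$$

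where $N=\#\{i:X_i\le x\}$. We set $\hat q_\alpha(x)=0$ on the event $N=0$. Its probability tends to zero, so this convention affects no limit law.

To reach the full frontier, the order must tend to one. The main result of Daouia, Gardes and Girard (2009, Theorem 1), hereafter DGG, is the asymptotic normality of $\hat q_{\alpha_n}(x)$ when $\alpha_n\to1$ and $n(1-\alpha_n)\to\infty$, under the tail, kernel and bandwidth conditions recalled in Section 2. Their proof builds on their calculation for fixed $\alpha$. It expands the first two moments of the smoothed summands by integration by parts, controls the remainders by slow variation, and checks Lyapounov's condition.

A second route can be assembled from known results. Lemma 1(ii) of DGG places the smoothed quantile of order $1-j/N$ within a multiple of $h$ of an order statistic, although they use it only for fixed $j$. Intermediate order statistics are asymptotically normal under von Mises conditions (Falk 1989), and Daouia, Florens and Simar (2010, Theorems 2.5 and 2.6) give versions for unsmoothed frontiers. This route moves the work into the quoted theorem. The textbook proof of such a theorem first finds the limit law of uniform order statistics, then transfers it through the quantile function by regular variation (de Haan and Ferreira 2006, Section 2.2). One must also account for the random sample size $N$, the random rank and the resulting change of centering.

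We shorten both routes by working only with the number of observations above a nonrandom threshold. i) The kernel is bounded by indicators before any expectation is taken, so there is no smoothing bias or variance to expand. ii) The von Mises condition is used as it stands, as an estimate of the derivative of the log-survival function. iii) The counts are exactly binomial in the full sample, so there is no conditioning on $N$ and no rounding of ranks.

The ingredients have precedents. Treating quantiles through binomial counts is the classical method of Smirnov (1949); see Leadbetter, Lindgren and Rootzén (1983, Chapter 2) for intermediate ranks. The bound in i) is the distribution-function form of the idea in Lemma 1(ii) of DGG. A later chapter by Daouia, Gardes and Girard (2012) also carries properties of extreme order statistics over to smoothed quantiles, for a transformed variable; we have seen only its abstract. Our contribution is the short, complete argument obtained by combining these ideas. It relies on no result from the works just cited.

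Subsection 2.1 lists the assumptions, Subsection 2.2 illustrates them, and Subsection 2.3 states the theorem with two by-products. The Appendix contains the proofs.

## 2 Main results

### 2.1 Assumptions

Write $\bar F(\cdot|x)=1-F(\cdot|x)$.

**Assumption 1.** *The endpoint $\varphi(x)$ is finite. For some $y_0\in[0,\varphi(x))$, the function $F(\cdot|x)$ is continuous on $[y_0,\varphi(x)]$ and has a derivative $f(\cdot|x)$ on $(y_0,\varphi(x))$.*

**Assumption 2.** *The von Mises condition holds with some index $\gamma(x)<0$:*

$$\lim_{y\uparrow\varphi(x)}\frac{\{\varphi(x)-y\}f(y|x)}{\bar F(y|x)}=-\frac1{\gamma(x)}.$$

**Assumption 3.** *The probability density $K$ puts all its mass on $[-c,c]$, for some $c>0$.*

Assumptions 2 and 3 are those of DGG. In place of Assumption 1, they require the joint distribution function of $(X,Y)$, and hence $F(\cdot|x)$, to be differentiable. Their hypotheses imply ours. Indeed, the von Mises condition presupposes $\varphi(x)<\infty$, and it forces $\varphi(x)>0$ because $F(\cdot|x)$ vanishes on the negative half-line.

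### 2.2 Examples

**Example 1.** As in Example 1 of DGG, let $(X,Y)$ be uniform on the triangle $0\le y\le x\le1$. For $0<x\le1$ one has $F_X(x)=x^2$ and $\bar F(y|x)=(1-y/x)^2$ on $[0,x]$, so $\gamma(x)=-1/2$. The scale in Theorem 1 below equals $1/(2\sqrt n)$, and the bandwidth condition reads $nh^2\to0$.

**Example 2.** Let $Y=XU$, with $X$ uniform on $\{1,2\}$ and $U$ an independent uniform variable on $[0,1]$. For $x\ge2$ one has $\bar F(y|x)=(2-y)/4$ on $[1,2]$. Assumptions 1 and 2 hold with $\gamma(x)=-1$, although $(X,Y)$ has no density.

### 2.3 Asymptotic distributions

#### 2.3.1 Orders tending to one with $n(1-\alpha_n)\to\infty$

The following statement contains Theorem 1 of DGG.

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that $\alpha_n\to1$, $n(1-\alpha_n)\to\infty$ and $nh^2(1-\alpha_n)=o\{(\varphi(x)-q_{\alpha_n}(x))^2\}$. Then*

$$\sigma_n^{-1}(x)\big(\hat q_{\alpha_n}(x)-\varphi(x)-b_n(x)\big)\xrightarrow{d}\mathcal N(0,1),$$

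*where*

$$b_n(x)=q_{\alpha_n}(x)-\varphi(x),\qquad \sigma_n(x)=\frac{-\gamma(x)\,\{\varphi(x)-q_{\alpha_n}(x)\}}{\{n(1-\alpha_n)F_X(x)\}^{1/2}}.$$

**Remark 1.** The bandwidth condition says exactly that $h=o(\sigma_n(x))$. Smoothing moves the mass of each observation by at most $ch$, which is negligible on the scale of the limit law. This is why a crude bound on the kernel loses nothing.

That bound holds for every realization of the sample, so the bandwidth may depend on the data.

**Corollary 1.** *Let Assumptions 1–3 hold, with $\alpha_n\to1$ and $n(1-\alpha_n)\to\infty$. The conclusion of Theorem 1 holds for any random bandwidth $h>0$ such that $h/\sigma_n(x)\xrightarrow{p}0$.*

#### 2.3.2 Fixed orders

The moment calculation of DGG also yields their Proposition 1, on fixed orders. The counting argument recovers that result too.

**Proposition 1.** *Let Assumption 3 hold and fix $\alpha\in(0,1)$. Suppose that $F(\cdot|x)$, as a function on $\mathbb R$, has a derivative $f(q_\alpha(x)|x)>0$ at $q_\alpha(x)$, and that $nh^2\to0$. Then*

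$$\frac{\sqrt{nF_X(x)}\,f(q_\alpha(x)|x)}{\sqrt{\alpha(1-\alpha)}}\,\big(\hat q_\alpha(x)-q_\alpha(x)\big)\xrightarrow{d}\mathcal N(0,1).$$

## Appendix: proofs

We use the central limit theorem in the following form. *If $T_n$ is a sum of $n$ i.i.d. variables with values in $[-1,1]$, whose law may depend on $n$, and if $\operatorname{var}T_n\to\infty$, then $(T_n-\mathbb ET_n)/\sqrt{\operatorname{var}T_n}\xrightarrow{d}\mathcal N(0,1)$.* This is Lindeberg's theorem for bounded summands (Billingsley 1995, Theorem 27.2). Theorem 1 needs only the binomial case.

We drop $x$ from the notation, write $\Phi$ for the standard normal distribution function, and set

$$B(y)=\#\{i: X_i\le x,\ Y_i>y\}.$$

Thus $B(y)$ is binomial $(n,F_X\bar F(y))$ and $N$ is binomial $(n,F_X)$.

**Proof of Theorem 1.** Suppressing the index $n$, put

$$\tau=1-\alpha_n,\quad k=n\tau F_X,\quad q=q_{\alpha_n},\quad \hat q=\hat q_{\alpha_n},\quad \sigma=|\gamma|(\varphi-q)/\sqrt k .$$

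The hypotheses say that $\tau\to0$, $k\to\infty$ and $h/\sigma\to0$. The function $\bar F$ is continuous on $[y_0,\varphi]$, positive to the left of $\varphi$ and zero at $\varphi$. Hence $q\to\varphi$, with $q<\varphi$ and $\bar F(q)=\tau$ for large $n$. Fix $z\in\mathbb R$. We must show that $\mathbb P(\hat q\le q+z\sigma)\to\Phi(z)$.

*Step 1: removing the kernel.* By Assumption 3,

$$\mathbb 1(Y_i>y+ch)\le 1-H\Big(\frac{y-Y_i}h\Big)\le\mathbb 1(Y_i>y-ch).$$

If $N\ge1$, summing over the indices with $X_i\le x$ gives $B(y+ch)\le N\{1-\hat F(y)\}\le B(y-ch)$. As $\hat F$ is continuous and nondecreasing, for $y\ge0$ we have $\hat q\le y$ if and only if $1-\hat F(y)\le\tau$. Therefore

$$\{B(y-ch)\le\tau N\}\subseteq\{\hat q\le y\}\subseteq\{B(y+ch)\le\tau N\},\qquad y\ge0. \tag{A.1}$$

These inclusions remain valid when $N=0$, since all three events then occur.

*Step 2: the mean of the count.* Let $z_n\to z$ be nonrandom and put $y_n=q+z_n\sigma$. Since $\sigma=o(\varphi-q)$, we have $\varphi-t\sim\varphi-q$ uniformly for $t$ between $q$ and $y_n$. In particular, this segment eventually lies in $(y_0,\varphi)$ and tends to $\varphi$. The mean value theorem for $\log\bar F$ gives a point $t_n$ of the segment with

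$$\log\frac{\bar F(y_n)}{\tau}=-z_n\sigma\frac{f(t_n)}{\bar F(t_n)}=-\frac{z_n}{\sqrt k}\cdot\frac{\varphi-q}{\varphi-t_n}\cdot\frac{|\gamma|(\varphi-t_n)f(t_n)}{\bar F(t_n)}.$$

The last two factors tend to one, the final one by Assumption 2. Exponentiating,

$$\mathbb EB(y_n)=k\,\bar F(y_n)/\tau=k-z\sqrt k+o(\sqrt k). \tag{A.2}$$

*Step 3: the normal approximation.* Since $\bar F(y_n)\to0$, we have $\operatorname{var}B(y_n)\sim\mathbb EB(y_n)\sim k\to\infty$. By (A.2) and the binomial central limit theorem, $(B(y_n)-k)/\sqrt k\xrightarrow{d}\mathcal N(-z,1)$. The variable $(\tau N-k)/\sqrt k$ has mean zero and variance $\tau(1-F_X)\to0$, so it tends to zero in probability. Subtracting gives $(B(y_n)-\tau N)/\sqrt k\xrightarrow{d}\mathcal N(-z,1)$, and so

$$\mathbb P\{B(q+z_n\sigma)\le\tau N\}\to\Phi(z)\qquad\text{whenever } z_n\to z. \tag{A.3}$$

Now take $y=q+z\sigma$ in (A.1), which is allowed for large $n$ because $y\to\varphi>0$. By (A.3) with $z_n=z\mp ch/\sigma$, the probabilities of both outer events tend to $\Phi(z)$. So does the probability of the middle one. $\square$

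**Proof of Corollary 1.** The inclusions (A.1) hold for every sample and every $h>0$, and (A.3) does not involve $h$. Fix $\varepsilon>0$. The event $\{ch\le\varepsilon\sigma\}$ has probability tending to one. On it we may replace $ch$ by $\varepsilon\sigma$ in (A.1), because $B$ is nonincreasing. By (A.3),

$$\Phi(z-\varepsilon)-o(1)\le\mathbb P(\hat q\le q+z\sigma)\le\Phi(z+\varepsilon)+o(1).$$

Let $n\to\infty$ and then $\varepsilon\to0$. $\square$

**Proof of Proposition 1.** This time put $\tau=1-\alpha$, $q=q_\alpha$, $\hat q=\hat q_\alpha$ and $\sigma=\sqrt{\alpha\tau}/\{\sqrt{nF_X}\,f(q)\}$, so that again $h/\sigma\to0$. Continuity at $q$ gives $\bar F(q)=\tau$ and $q>0$. The inclusions (A.1) are unchanged. For $y_n=q+z_n\sigma$ with $z_n\to z$, consider

$$T_n=B(y_n)-\tau N=\sum_{i=1}^n\mathbb 1(X_i\le x)\{\mathbb 1(Y_i>y_n)-\tau\}.$$

Differentiability at $q$ gives $\mathbb ET_n=nF_X\{\bar F(y_n)-\tau\}=-(z+o(1))\sqrt{nF_X\alpha\tau}$. Each summand lies in $[-1,1]$, with mean tending to zero and second moment tending to $F_X(\tau\alpha^2+\alpha\tau^2)=F_X\alpha\tau$. The central limit theorem yields $\mathbb P(T_n\le0)\to\Phi(z)$, which is (A.3). We conclude from (A.1) as in Theorem 1. $\square$
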